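# A Short Consistency Proof for the Empirical Bivariate Excess Wealth Transform Based on Conditional Survival Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main consistency theorem of Sunoj and Babu (2026) for the weighted empirical bivariate excess wealth transform (BEWT). As in that paper, the data are a random sample from a non-negative absolutely continuous vector with finite means. The weights are bounded above and away from zero, the conditional quantiles are unique, and the weighted empirical marginal and conditional distribution functions are uniformly consistent. We write the transform and its estimator as integrals of one function of a survival function, after which a single use of Fatou's lemma proves the theorem. No convergence of empirical quantiles and no moment of order above one is needed. The convergence is uniform in both probability levels on compact intervals inside $(0,1)$. The same formula shows that the BEWT determines the joint distribution when the conditional supports begin at zero.

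**Keywords:** Excess wealth transform, conditional survival function, weighted empirical estimation, uniform consistency.

## 1. Introduction

Questions about inequality and risk often concern how much of a quantity lies beyond a given quantile. The excess wealth transform (EWT) of Fernández-Ponce et al. (1998) and Shaked and Shanthikumar (1998) measures this amount. If a non-negative random variable has finite mean, survival function $S$ and quantile function $Q$, its EWT is

$$
W(u)=\int_{Q(u)}^\infty S(x)\,dx,\qquad 0<u<1. \tag{1.1}
$$

Kochar et al. (2002) study its relation to the total time on test transform. Lando and Legramanti (2026) use this relation, together with a theorem of Barlow and van Zwet, to obtain uniform consistency of the univariate empirical EWT.

Sunoj and Babu (2026) define the BEWT by applying (1.1) to each coordinate of a random pair, given that the other coordinate exceeds a quantile. Their main consistency result, Theorem 5.2, states that a weighted empirical estimator converges in probability, uniformly over a compact interval of conditioning levels. The proof has three stages.

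1. Marginal and conditional empirical quantiles are shown to converge uniformly, by the inverse-map theorem (their Lemma 5.1).
2. This is extended to convergence of integrated quantiles, by truncation and a moment condition of order $1+\delta$ (their Theorem 5.1).
3. The two kinds of convergence are combined in a quantile formula for the BEWT.

Shifna and Sunoj (2026) also pass through conditional quantiles when estimating the related bivariate Lorenz surface.

The present proof dispenses with all three stages. Since $x\ge Q(u)$ means exactly that $S(x)\le 1-u$, the quantile in (1.1) can be absorbed into the integrand. The empirical integrands then converge at all points but one, and they are bounded by a multiple of the ordinary empirical survival function. This suffices for the theorem. It also removes the $1+\delta$ moment condition and gives uniformity in the other level.

The tools are classical. The resulting formula presents the EWT as a signed Choquet integral, or distortion riskmetric. Such functionals and their continuity are studied by Wang, Wei and Willmot (2020) and Wang, Wang and Wei (2020), though none of their theorems is needed here. Applying Fatou's lemma with a varying dominating function is the device of Pratt (1960). Our contribution is the observation that these tools deal with the weights, the estimated conditioning event and the uniformity in one short argument.

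Section 2 gives the definition and the integral formula. Section 3 uses the formula to reprove the uniqueness theorem of Sunoj and Babu. Section 4, which does not depend on Section 3, proves the consistency theorem.

## 2. Bivariate excess wealth transform

As in Definitions 2.1 and 2.2 of Sunoj and Babu (2026), the vector $(X_1,X_2)$ is non-negative and absolutely continuous, and both coordinates have finite means. These conditions are in force everywhere except in Example 4.1.

Write $F$ and $\bar F$ for the joint distribution and survival functions, and $F_i$ and $\bar F_i$ for the marginal ones. The quantile function of a distribution function $G$ is $u\mapsto\inf\{x\ge0:G(x)\ge u\}$, and that of $F_i$ is denoted by $Q_i$. For $0\le v<1$ put

$$
S_v(x)=P\big(X_1>x\mid X_2>Q_2(v)\big),
$$

and let $Q_{12}(\cdot,v)$ be the quantile function of $1-S_v$.

**Definition 2.1** (Sunoj and Babu, 2026). The BEWT is the pair $(W_{12},W_{21})$, where

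$$
W_{12}(u,v)=\int_{Q_{12}(u,v)}^\infty S_v(x)\,dx,\qquad 0\le u,v<1.
$$

The quantities $Q_{21}(u,v)$ and $W_{21}(u,v)$ are defined in the same way, at level $v$, from the law of $X_2$ given $X_1>Q_1(u)$.

The events $\{X_2>Q_2(v)\}$ are nested and have probability $1-v$. Hence $(1-v)S_v(x)$ is $1$-Lipschitz in $v$ and is at most $\bar F_1(x)$. In particular,

$$
v\mapsto S_v(x)\ \text{ is continuous on }[0,1),\qquad S_v(x)\le\frac{\bar F_1(x)}{1-v}. \tag{2.1}
$$

Define

$$
g(u,s)=s\,\mathbb I\{s\le 1-u\}.
$$

Then $0\le g(u,s)\le s$ for $s\ge0$, and $g$ is jointly continuous off the line $s=1-u$.

**Lemma 2.1.** *Let $Y$ be any non-negative random variable, possibly discrete, with survival function $S$ and quantile function $Q$. For $0<u<1$,*

$$
E\,[Y-Q(u)]_+=\int_{Q(u)}^\infty S(x)\,dx=\int_0^\infty g\big(u,S(x)\big)\,dx .
$$

*Proof.* The first equality is Tonelli's theorem. The second holds because, by right-continuity, $x\ge Q(u)$ if and only if $S(x)\le1-u$. ∎

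## 3. Characterization by the BEWT

Theorem 4.2 of Sunoj and Babu (2026) recovers $F$ from the BEWT by differentiating and then integrating. Lemma 2.1 allows the same inversion without quantile densities. We need only that the conditional supports begin at zero:

$$
P\big(X_i\le x,\ X_j>Q_j(v)\big)>0\qquad\text{for all } x>0,\ 0\le v<1,\ i\ne j. \tag{3.1}
$$

This is the boundary condition used in their proof. It holds whenever $F$ is strictly increasing in each argument on $(0,\infty)^2$.

**Theorem 3.1.** *Among non-negative absolutely continuous vectors with finite means that satisfy (3.1), the BEWT determines the joint distribution.*

*Proof.* Fix $v$ and define a finite Borel measure on $(0,1)$ by

$$
\mu(B)=\int_0^\infty S_v(x)\,\mathbb I\{1-S_v(x)\in B\}\,dx .
$$

By Lemma 2.1, $\mu([u,1))=W_{12}(u,v)$, so the BEWT determines $\mu$. By (3.1), $S_v(x)<1$ for $x>0$. Hence the BEWT also determines

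$$
\int_{(0,u)}\frac{\mu(dp)}{1-p}=\int_0^\infty\mathbb I\{1-S_v(x)<u\}\,dx=Q_{12}(u,v),
$$

and with it $S_v$. By symmetry it determines $Q_{21}(0,\cdot)=Q_2$, and hence $F_2$. Finally, with $v=F_2(y)$, we have $\bar F(x,y)=(1-v)S_v(x)$ if $v<1$, and $\bar F(x,y)=0$ otherwise. ∎

## 4. Estimation of the BEWT

### 4.1. The weighted empirical estimator

Let $(X_{1i},X_{2i})$, $i\ge1$, be independent copies of $(X_1,X_2)$. The first $n$ observations carry positive weights $\omega_1,\dots,\omega_n$, which may depend on $n$ and on the data. Put

$$
\widehat F_{2,n}(y)=\frac{\sum_{i=1}^n\omega_i\,\mathbb I\{X_{2i}\le y\}}{\sum_{i=1}^n\omega_i},
$$

and let $\widehat Q_{2,n}$ be its quantile function. The tail sample at level $v$ is $A_n(v)=\{i\le n:X_{2i}>\widehat Q_{2,n}(v)\}$. Its weighted survival function is

$$
\widehat S_{n,v}(x)=\frac{\sum_{i\in A_n(v)}\omega_i\,\mathbb I\{X_{1i}>x\}}{\sum_{i\in A_n(v)}\omega_i}. \tag{4.1}
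$$

Let $\widehat Q_{12,n}(\cdot,v)$ be the quantile function of $1-\widehat S_{n,v}$. The estimator of Sunoj and Babu is

$$
\widehat W_{12,n}(u,v)=\frac{\sum_{i\in A_n(v)}\omega_i\,\big[X_{1i}-\widehat Q_{12,n}(u,v)\big]_+}{\sum_{i\in A_n(v)}\omega_i}.
$$

Both ratios are taken to be zero if $A_n(v)$ is empty, and $\widehat W_{21,n}$ is defined symmetrically. Lemma 2.1 gives

$$
W_{12}(u,v)=\int_0^\infty g\big(u,S_v(x)\big)\,dx,\qquad
\widehat W_{12,n}(u,v)=\int_0^\infty g\big(u,\widehat S_{n,v}(x)\big)\,dx. \tag{4.2}
$$

### 4.2. Assumptions

Fix $0<\epsilon<\frac12$ and put $\mathcal U_\epsilon=[\epsilon,1-\epsilon]$. Let $J\subset(0,1)$ be a compact interval, possibly a single point.

**Assumption 4.1** (Bounded weights). There are constants $0<c_1\le c_2<\infty$ such that the probability that all of $\omega_1,\dots,\omega_n$ lie in $[c_1,c_2]$ tends to one.

**Assumption 4.2** (Unique conditional quantiles). For each $(u,v)\in J\times\mathcal U_\epsilon$, the equation $S_v(x)=1-u$ has at most one solution $x$.

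**Assumption 4.3** (Consistent distribution functions).

$$
\sup_y\big|\widehat F_{2,n}(y)-F_2(y)\big|\xrightarrow{p}0,
\qquad
D_n:=\sup_{v\in\mathcal U_\epsilon}\sup_x\big|\widehat S_{n,v}(x)-S_v(x)\big|\xrightarrow{p}0 .
$$

Assumptions 4.1 and 4.3 are parts of Assumptions 5.1 and 5.5 of Sunoj and Babu (2026). Assumption 4.2 follows from the strict monotonicity in their Assumption 5.3. We do not use their strict monotonicity of the marginals, their moment condition of order $1+\delta$, or their separate weighted law of large numbers.

### 4.3. Consistency of the estimator

Theorem 5.2 of Sunoj and Babu (2026) follows from the next theorem on taking $J$ to be a single point.

**Theorem 4.1.** *Let $(X_1,X_2)$ be non-negative and absolutely continuous with finite means. Under Assumptions 4.1–4.3,*

$$
\Delta_n:=\sup_{(u,v)\in J\times\mathcal U_\epsilon}\big|\widehat W_{12,n}(u,v)-W_{12}(u,v)\big|\xrightarrow{p}0 .
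$$

*Under the same assumptions with the coordinates interchanged, $\widehat W_{21,n}\to W_{21}$ in probability, uniformly on $\mathcal U_\epsilon\times J$.*

*Proof.* By symmetry we need only treat $W_{12}$. Let $G_n(x)=n^{-1}\sum_{i\le n}\mathbb I\{X_{1i}>x\}$. The Glivenko–Cantelli theorem and the strong law of large numbers give, almost surely,

$$
G_n\to\bar F_1\ \text{ pointwise},\qquad
\int_0^\infty G_n(x)\,dx=\frac1n\sum_{i\le n}X_{1i}\to EX_1. \tag{4.3}
$$

Every subsequence has a further subsequence along which, almost surely, the limits in Assumption 4.3 hold and the weights eventually lie in $[c_1,c_2]$. It suffices to show that $\Delta_n\to0$ along it, at each outcome with these properties and (4.3). Fix such an outcome.

*Domination.* Put $t=Q_2(1-\epsilon/2)$. For large $n$ we have $1-\epsilon\le\widehat F_{2,n}(t)\le1-\epsilon/4$. The first inequality gives $\widehat Q_{2,n}(v)\le t$ for all $v\in\mathcal U_\epsilon$. The second then shows that the denominator in (4.1) is at least $nc_1\epsilon/4$. The numerator is at most $nc_2G_n(x)$. With $C=4c_2/(c_1\epsilon)$, this and (2.1) give

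$$
\widehat S_{n,v}\le C\,G_n,\qquad S_v\le C\,\bar F_1\qquad(v\in\mathcal U_\epsilon). \tag{4.4}
$$

*Passage to the limit.* Suppose that $\Delta_n\not\to0$. By compactness, along a further subsequence there are points $(u_n,v_n)\to(u,v)$ in $J\times\mathcal U_\epsilon$ at which $|\widehat W_{12,n}-W_{12}|\ge\eta$, for some fixed $\eta>0$. By (4.2), the functions

$$
h_n(x)=\Big|g\big(u_n,\widehat S_{n,v_n}(x)\big)-g\big(u_n,S_{v_n}(x)\big)\Big|
$$

satisfy $\int_0^\infty h_n\ge\eta$.

By (2.1) and $D_n\to0$, both $S_{v_n}(x)$ and $\widehat S_{n,v_n}(x)$ tend to $S_v(x)$. Hence $h_n(x)\to0$ unless $S_v(x)=1-u$, and by Assumption 4.2 this excludes at most one $x$. By (4.4), $h_n\le C(G_n+\bar F_1)$. Fatou's lemma and (4.3) now give

$$
2C\,EX_1=\int_0^\infty 2C\,\bar F_1\le\liminf_n\int_0^\infty\big[C(G_n+\bar F_1)-h_n\big]\le 2C\,EX_1-\eta ,
$$

which is impossible. ∎

**Remark 4.1.** The supremum $\Delta_n$ is measurable. By (2.1), (4.2), Assumption 4.2 and dominated convergence, $W_{12}$ is continuous on $J\times\mathcal U_\epsilon$. For each $(u,v)$, the estimator is constant on $(u-r,u]\times(v-r,v]$ for small $r>0$. So the supremum can be taken over the countably many points each of whose coordinates is rational or the left endpoint of its interval.

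**Remark 4.2.** For equal weights, Assumption 4.3 holds automatically. Let $H_n$ be the empirical joint survival function and put $d_n=\sup_{\mathbb R^2}|H_n-\bar F|$. Then $d_n\to0$ almost surely, by the bivariate Glivenko–Cantelli theorem, and $\sup|\widehat F_{2,n}-F_2|\le d_n$.

For $y=\widehat Q_{2,n}(v)$ we have $\widehat F_{2,n}(y-)\le v\le\widehat F_{2,n}(y)$, so $|F_2(y)-v|\le d_n$. Consequently

$$
|H_n(x,y)-(1-v)S_v(x)|\le2d_n\qquad\text{for all real }x .
$$

Since $\widehat S_{n,v}(x)=H_n(x,y)/H_n(-1,y)$, we get $D_n\le4d_n/\epsilon$ once $2d_n<\epsilon$. The first extraction of a subsequence in the proof of Theorem 4.1 is then unnecessary. Thus, for equal weights, the standing conditions and Assumption 4.2 give $\Delta_n\to0$ almost surely.

The proof uses the finite mean required in the definition of the BEWT. The last example shows that this condition cannot be omitted, even if the conditional moments of order $1+\delta$ are bounded as in Assumption 5.4 of Sunoj and Babu. The reason is that the estimated threshold can fall below $Q_2(\epsilon)$.

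**Example 4.1.** Take equal weights. Let $X_2$ be uniform on $(0,1)$, let $Z$ be an independent standard exponential variable, and put

$$
X_1=Z+(\epsilon-X_2)^{-2}\,\mathbb I\{X_2<\epsilon\},
$$

so that $EX_1=\infty$. For $v\in\mathcal U_\epsilon$ we have $S_v(x)=e^{-x}$ on $[0,\infty)$ and $W_{12}(u,v)=1-u$. The conditional moments of each order are therefore bounded on $\mathcal U_\epsilon$, and those of $X_2$ are at most one. Assumptions 4.1 and 4.2 are clear. Assumption 4.3 holds because its verification in Remark 4.2 uses no moments.

By the central limit theorem, with probability tending to $\frac12$, more than $\lceil n\epsilon\rceil$ of the $X_{2i}$ lie below $\epsilon$. With probability tending to one, some $X_{2i}$ lies in $(\epsilon-n^{-3/4},\epsilon)$. When both events occur, the observation with the largest $X_{2i}$ below $\epsilon$ belongs to $A_n(\epsilon)$ and has $X_{1i}\ge n^{3/2}$. Then

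$$
\widehat W_{12,n}(u,\epsilon)\ge\frac{n^{3/2}-\widehat Q_{12,n}(u,\epsilon)}{n}.
$$

Since $D_n\to0$, the quantile $\widehat Q_{12,n}(u,\epsilon)$ is bounded in probability. Hence the estimator is inconsistent at $(u,\epsilon)$ for every $u\in(0,1)$.
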